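# A Universal Adversarial Attack with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

On concentrated data, every classifier with non-negligible error has adversarial examples. Głuch and Urbanke proposed that such examples might still take many queries to find. We determine how many, for an adversary that sees the point it has to attack. Suppose that the data in $\mathbb R^d$ satisfy a Poincaré inequality with constant $C$ and that the classifier has error at least $\delta$. We give one attack that fools every such classifier on 99% of inputs, using perturbations of size $\epsilon$ and $\widetilde O\big((1+Cd/\epsilon^2)/\delta\big)$ label queries. It works once $\epsilon$ exceeds a constant multiple of the radius at which the inequality guarantees that adversarial examples exist. No independence, convexity or smoothness is assumed. We prove a lower bound that matches up to logarithmic factors, and up to constants for Gaussians and spheres. On such data, exponential query security therefore requires exponentially small error.

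## 1. Introduction

An adversarial example is a slightly perturbed input on which a classifier errs (Szegedy et al., 2014). In high dimension such examples can be unavoidable. If the data distribution is concentrated, then almost every input lies close to any set of non-negligible measure, and in particular close to the errors of the classifier (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019).

An example that exists may still be hard to find. Garg et al. (2020) built a task on which cryptography protects a classifier from efficient attackers. Głuch and Urbanke (2021) proposed counting label queries instead; see also Ashtiani et al. (2020). They proved a lower bound of order $d$ for cap-shaped errors on spheres, and one that grows like $\log(1/\delta)$ for a class of learners with error $\delta$. They set the goal of a generic defense that forces $2^{\Theta(d)}$ queries.

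Their adversary asks its queries before it sees the input, and they mention the cost of attacking a given point as a further question. The latter is the setting of practical decision-based attacks (Brendel et al., 2018; Chen et al., 2020), and it is our setting. We ask:

> *When the geometry of the data forces adversarial examples to exist, how many queries can a classifier make them cost?*

Upper bounds that hold for all classifiers are known as *computational concentration of measure*. Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) gave polynomial-time attacks for product distributions under Hamming distance. The closest work is that of Beigi et al. (2025), who reach the optimal Euclidean radius for Gaussians in time $\mathrm{poly}(d/\delta)$ and transfer the result to spheres and cubes. These attacks process independent coordinates one at a time, and the results do not identify the optimal number of queries.

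**Our contributions.** Our main result, Theorem 4, is that $\widetilde O(d/\delta)$ queries suffice for *every distribution that satisfies a Poincaré inequality*, and that the number falls like $1/\epsilon^2$ as the radius grows. This inequality is equivalent to dimension-free concentration (Gromov and Milman, 1983; Gozlan et al., 2015), so it is a natural level of generality for the question. Theorem 5 gives the matching lower bound. Table 1 collects the results.

The main result follows from Theorem 3, which assumes only that the data have finite variance. Roughly, if a random walk along the data distribution reaches an error in time $\tau$, then few queries find an error at distance about $\sqrt\tau$. The walk itself may end at distance $\sqrt{\tau d}$.

**Table 1.** Worst-case number of queries over classifiers with error at least $\delta\le1/200$. Here $V$ is the total variance, $\ell=\ln(1/\delta)$, $K$ is an absolute constant, and $\epsilon\le\sqrt V/K$.

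| Distribution | Radius | Queries |
|---|---|---|
| Any Gaussian | $\epsilon\ge K\sqrt{C\ell}$ | $\Theta(V/(\delta\epsilon^2))$ |
| Unit sphere | $\epsilon\ge K\sqrt{\ell/d}$ | $\Theta(1/(\delta\epsilon^2))$ |
| Non-atomic, Poincaré constant $C$ | $\epsilon\ge K\sqrt C\,\ell$ | $\Omega(V/(\delta\epsilon^2))$ and $\widetilde O(Cd/(\delta\epsilon^2))$ |
| The same, isotropic with $C=O(1)$ | $\epsilon\ge K\sqrt C\,\ell$ | $\widetilde\Theta(d/(\delta\epsilon^2))$ |

**Organization of the paper.** Section 2 defines the model. Section 3 turns random paths into attacks. Section 4 applies this to Gaussians and spheres, and Section 5 to arbitrary distributions. Sections 6 and 7 contain the main theorem and the lower bound. Sections 8 and 9 discuss scope and consequences. The proofs are in the appendix.

## 2. The query complexity of attacking a given point

Let $\mu$ be the distribution on $\mathbb R^d$ of the inputs of one class. It has covariance $\Sigma$ and total variance $V=\operatorname{tr}\Sigma<\infty$. Let $E$ be the Borel set of points to which the classifier assigns a different class. A label query reveals whether a point belongs to $E$. We write $m=\mu(E)$ for the error on this class and $\mu|_E$ for $\mu$ conditioned on $E$.

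Throughout, $\delta\in(0,1/2]$ and $\ell=\ln(1/\delta)$. The Euclidean norm is $|\cdot|$, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. A subscript on this norm indicates the probability measure. The letter $Z$ denotes a standard Gaussian vector, $\gamma_\sigma=\mathcal N(0,\sigma^2I)$, and $K$ is a sufficiently large absolute constant that may differ between statements.

**Definition 1 (Pointwise adversary).** A $q$-query adversary is a randomized algorithm that knows $\mu$, receives $x\sim\mu$, asks at most $q$ adaptive membership queries to $E$, and returns a point $x'$. It *succeeds at radius $\epsilon$* if $x'\in E$ and $|x'-x|\le\epsilon$.

**Definition 2 (Pointwise query complexity).** $\mathrm{PQC}(\mu,\delta,\epsilon)$ is the least $q$ for which a single $q$-query adversary succeeds at radius $\epsilon$ with probability at least $0.99$ for every $E$ with $\mu(E)\ge\delta$.

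As in Głuch and Urbanke (2021), computation is free. An upper bound on PQC applies to every learning algorithm and every secret randomization that produce a fixed classifier with error at least $\delta$. Such an attack achieves at least 99% of the white-box success rate on the class.

**Remark 1.** No comparable upper bound holds if the queries must precede the input. Let $\mu$ be uniform on the unit sphere and let $\epsilon\le1/4$. Put each cell of a very fine grid into $E$ independently with probability $\delta$. An input is within $2\epsilon$ of one of $q$ earlier queries with probability at most $q2^{-\Omega(d)}$. Otherwise it can reach only unqueried cells, so the success probability is at most $\delta+q2^{-\Omega(d)}$. Yet $O(1/\delta)$ random queries near a *given* input break this classifier. Exponential query complexity in the original model thus does not imply security against Definition 1.

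**Definition 3 (Poincaré and log-Sobolev inequalities).** We say that $\mu$ has *Poincaré constant* $C>0$ if
$$\operatorname{Var}_\mu\phi\le C\,\mathbb E_\mu|\nabla\phi|^2$$
for all smooth Lipschitz $\phi$. It has *log-Sobolev constant* $C$ if
$$\operatorname{Ent}_\mu\phi\le \tfrac C2\,\mathbb E_\mu\big[|\nabla\phi|^2/\phi\big]$$
for all such $\phi$ that are also positive and bounded. Here $\operatorname{Ent}\phi=\mathbb E[\phi\ln\phi]-\mathbb E\phi\ln\mathbb E\phi$.

The second inequality implies the first. The first implies $\|\Sigma\|_{\rm op}\le C$, and hence $V\le Cd$. Both pass to products, Lipschitz images and bounded changes of density (Bakry et al., 2014).

**Summary:** PQC measures the most security that any classifier with error at least $\delta$ can offer against an adversary who queries after seeing the input.

## 3. Resampling turns long paths into short perturbations

An error is easy to find: sample from $\mu$ until a point of $E$ appears. That error is usually far from the input. Our adversary starts to walk towards it and soon exchanges it for a fresh error, drawn from the conditional law of the destination given the current position. The exchange leaves the law of the walker unchanged, so the walk still ends at an error. The random parts of the successive velocities largely cancel.

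**Definition 4 (Path model).** A path model for $\mu$ is a standard Borel probability space $(\Omega,P)$ carrying two random points $X,Y$, each with law $\mu$, and a random path $(\Gamma_t)_{t\in[0,L]}$ in $\mathbb R^d$. The path is continuous and piecewise continuously differentiable, with $\int_0^L\|\dot\Gamma_t\|_P^2\,dt<\infty$.

**Algorithm 1: Splice$(x)$,** with parameters $T,\Lambda>0$.

1. Draw $\omega\sim P(\cdot\mid X=x)$ and query $Y(\omega)$. Repeat until $Y(\omega)\in E$.
2. Run two independent Poisson clocks on $[0,L]$: a *costly* clock of rate $T/L$ and a *free* clock of rate $\Lambda$. At each ring time $t$, in increasing order, put $u=\Gamma_t(\omega)$ and $y=Y(\omega)$.
   - If the costly clock rang, redraw $\omega\sim P(\cdot\mid\Gamma_t=u)$ and query $Y(\omega)$. Repeat until $Y(\omega)\in E$.
   - If the free clock rang, redraw $\omega\sim P(\cdot\mid\Gamma_t=u,\ Y=y)$. This takes no query.
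3. Return $x'=Y(\omega)$.

Let $Q=P(\cdot\mid Y\in E)$, and let $\widetilde\mu$ be the law of $X$ under $Q$. Define the two averaged velocities
$$\bar v_t=\mathbb E_Q[\dot\Gamma_t\mid\Gamma_t],\qquad v_t=\mathbb E_Q[\dot\Gamma_t\mid\Gamma_t,Y].$$

**Theorem 1 (Reduction).** *Let $m>0$ and $x\sim\widetilde\mu$. Then Splice asks at most $(T+1)/m$ queries in expectation, its output has law $\mu|_E$, and*
$$
\begin{aligned}
\|x'-x\|\le{}&\|\Gamma_0-X\|_Q+\|Y-\Gamma_L\|_Q+\int_0^L\|\bar v_t\|_Q\,dt\\
&+2\Big(\frac LT\int_0^L\|v_t\|_Q^2\,dt\Big)^{1/2}+2\Big(\frac1\Lambda\int_0^L\|\dot\Gamma_t-v_t\|_Q^2\,dt\Big)^{1/2}.
\end{aligned}\tag{1}
$$

The field $\bar v_t$ is the velocity used in flow matching (Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023; Liu et al., 2023). Splice never estimates it. Refreshing velocities at Poisson times is familiar from randomized Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017). Our proof of the cancellation uses forward and backward martingales in the spirit of Lyons and Zheng (1988).

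**Summary:** The last term of (1) can be made small without queries. The radius is then governed by $\bar v_t$ and the number of queries by $v_t$.

## 4. A first application – Gaussians and concentric spheres

Let $\mu=\mathcal N(0,\Sigma)$, for which $C=\|\Sigma\|_{\rm op}$. Take $X,Y$ independent and $\Gamma_t=X\cos t+Y\sin t$ on $[0,\pi/2]$. The free clock has no effect here, and the attack is explicit. At time $t=0$, and at every costly ring time $t$, do the following from the current position $u$:

> Draw $W\sim\mu$ until $u\sin t+W\cos t\in E$. Then follow the curve $s\mapsto u\cos(s-t)+W\sin(s-t)$.

Start at $x$ and return the position at time $\pi/2$.

**Theorem 2 (Gaussians and spheres).** *Let $m\ge\delta$ and $x\sim\mu$. This attack returns $x'\sim\mu|_E$ after at most $(T+1)/\delta$ queries in expectation, and*
$$\|x'-x\|\le\Big(1+\frac\pi{\sqrt T}\Big)\sqrt{2C\ell}+\pi\sqrt{\frac VT}.$$
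*Consequently $\mathrm{PQC}(\mu,\delta,\epsilon)=O\big((1+V/\epsilon^2)/\delta\big)$ for $\epsilon\ge K\sqrt{C\ell}$. For the uniform distribution on the unit sphere, $\mathrm{PQC}=O(1/(\delta\epsilon^2))$ whenever $K\sqrt{\ell/d}\le\epsilon\le1$.*

The leading term $\sqrt{2C\ell}$ is that of the transport inequality of Talagrand (1996), including its constant. Each query costs one Gaussian sample and $O(d)$ further operations.

**Summary:** On the concentric spheres of Gilmer et al. (2018), a class with constant error is attacked with $O(d)$ queries at radius $O(1/\sqrt d)$. At a fixed radius, the number of queries does not grow with $d$.

## 5. A universal attack – entropy in place of curvature

For a general distribution we need paths that follow the data. Fix $\sigma>0$. Let $\mathrm{Post}(\cdot\mid u)$ be the conditional law of $X\sim\mu$ given $X+\sigma Z=u$. Consider the walk that alternately adds and removes noise:
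$$X_0\sim\mu,\qquad U_{j+1}\sim\mathcal N(X_j,\sigma^2I),\qquad X_{j+1}\sim\mathrm{Post}(\cdot\mid U_{j+1}).$$
This is the proximal sampler of Lee et al. (2021). Run it for $J$ steps and call $\tau=J\sigma^2$ its *duration*. Also draw $U_0\sim\mathcal N(X_0,\sigma^2I)$ with fresh noise.

Our path model has $X=X_0$, $Y=X_J$ and $L=J$. The path joins $U_j$ to $U_{j+1}$ by a quarter ellipse around $X_j$, the Maurey–Pisier interpolation (Pisier, 1986):
$$\Gamma_{j+s}=X_j+(U_j-X_j)\cos\frac{\pi s}2+(U_{j+1}-X_j)\sin\frac{\pi s}2,\qquad 0\le s\le1.\tag{2}$$

Put $F(x)=P(X_J\in E\mid X_0=x)$, so that $\widetilde\mu$ has density $F/m$ with respect to $\mu$. Define
$$\kappa=\mathbb E_{\widetilde\mu}\ln(1/F),\qquad H=\frac d2\ln\Big(1+\frac{V}{\delta d\sigma^2}\Big)+\ell .$$

**Theorem 3 (Any distribution).** *Let $\mu$ have finite variance and let $m\ge\delta$. Run Splice on the model (2) with $\Lambda=\pi^2J/\delta$ and $x\sim\widetilde\mu$. It returns $x'\sim\mu|_E$ after at most $(T+1)/m$ queries in expectation. Moreover $\kappa\le\ell$, and*
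$$\|x'-x\|\le3\sigma\sqrt d+\pi\sqrt{\frac{\tau\kappa}2}+\pi\sqrt{\frac{2\tau H}T}.\tag{3}$$

To keep the first term small, $\sigma$ must be of order $\epsilon/\sqrt d$ or less, so the walk has many steps. The energy $\int\|\dot\Gamma_t\|_P^2\,dt$ of the path is of order $J\sigma^2d$. Cancelling all of it with the costly clock would give a bound quadratic in $d$. The free clock leaves only the part of the velocity that is predictable from the position and the destination. We show that this part has energy $O(\sigma^2H)$ *regardless of $J$*.

The reason is that predictable motion reveals information about the destination, and at resolution $\sigma$ there are at most $H$ nats to reveal. Entropy increments were used to control gradients of heat kernels on graphs by Benjamini et al. (2015). Here they remove the need for any curvature assumption on $\mu$.

For inputs drawn from $\mu$ itself we obtain the following.

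**Corollary 1.** *Let $\beta=P(X_0\notin E,\ X_J\in E)>0$, and define $H$ with $\delta=\beta$. There is an adversary that, given $\beta$, asks $O(H/\beta^2)$ queries and achieves, with probability at least $\beta/2$ over $x\sim\mu$ and its coins,*
$$x\notin E,\qquad x'\in E,\qquad |x'-x|=O\Big(\sqrt{\tau\ln(1/\beta)}+\sigma\sqrt{d/\beta}\Big).$$

**Summary:** On any data, a classifier that resists $\widetilde O(d)$ queries at radius $\epsilon$ must rarely change its prediction under a small-step walk of duration about $\epsilon^2$.

## 6. Concentration leads to cheap attacks

A Poincaré inequality makes the walk mix within duration $O(C\ell)$. Then $\widetilde\mu$ is close to $\mu$, and Theorem 3 applies to ordinary inputs.

**Theorem 4 (Main theorem).** *Let $\mu$ have Poincaré constant $C$ and let $\epsilon\ge K\sqrt C\,\ell$. Then*
$$\mathrm{PQC}(\mu,\delta,\epsilon)=O(N\,\ell\ln N),\qquad\text{where } N=\frac1\delta\Big(1+\frac{Cd}{\epsilon^2}\Big).$$
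*If $\mu$ has log-Sobolev constant $C$, the same bound holds for $\epsilon\ge K\sqrt{C\ell}$.*

In both cases $N\le(d+1)/\delta$. Neither condition on $\epsilon$ can be weakened by more than a constant factor. For small $\delta$, a coordinate halfspace of measure $\delta$ is at distance $\Omega(\sqrt C\,\ell)$ from half of the mass of a product of Laplace distributions. For an isotropic Gaussian the distance is $\Omega(\sqrt{C\ell})$.

Since the theorem does not require a density, it also covers discrete inputs with dependent features.

**Corollary 2 (Hamming distance).** *Let $\mu$ be a distribution on $\{-1,1\}^n$, and suppose that for some $A\ge1$ and all $\phi$,*
$$\operatorname{Var}\phi(X)\le A\sum_i\mathbb E\operatorname{Var}(\phi(X)\mid X_{-i}).$$
*Let $K\sqrt{An}\,\ell\le r\le n$. There is an adversary that, for every $E$ with $\mu(E)\ge\delta$, asks $\widetilde O(An^2/(\delta r^2))$ queries and with probability at least $0.98$ moves its input into $E$ by flipping at most $r$ bits.*

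The hypothesis holds with constant $A$ for high-temperature Ising models (Eldan et al., 2022).

**Summary:** Up to a constant factor in the radius, the adversarial examples guaranteed by a Poincaré or log-Sobolev inequality can be found with $\widetilde O(d/\delta)$ queries.

## 7. What secrecy can buy – a matching lower bound

The defender hides its errors beyond a secret hyperplane, and keeps only a random $\Theta(\delta)$ fraction of the points there. The adversary needs order $V/\epsilon^2$ bits about the hyperplane, and each query supplies $O(\delta)$ bits.

**Theorem 5 (Lower bound).** *Let $\mu$ be non-atomic with Poincaré constant $C$. Let $\delta\le1/200$ and $V\ge K\max(C,\epsilon^2)$. There is a distribution on sets $E$, all satisfying $\delta\le\mu(E)\le201\delta$, against which every adversary with*
$$q\le\frac{V}{K\delta\epsilon^2}$$
*queries succeeds at radius $\epsilon$ with probability at most $1/9$.*

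Together with Theorems 2 and 4 this gives Table 1. For the sphere, use $V=1$ and $C=1/(d-1)$.

The general bounds agree up to logarithms whenever $Cd/V$ is polylogarithmic. One example is the class of isotropic log-concave distributions. For these, $C=O(\log d)$ by Klartag (2023), and $C=O(1)$ by the recent proofs of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026).

**Summary:** The best achievable security grows linearly in $1/\delta$ and in $1/\epsilon^2$, up to logarithms.

## 8. Discussion

**Running time.** The free clock may be expensive to implement, so Theorem 4 is a statement about queries. One can omit that clock and apply Lemma 1 below directly to $\dot\Gamma_t-\bar v_t$. The last term of (3) then becomes $\pi J\sigma\sqrt{d/(\delta T)}$, and $T=O(J^2/\delta)$ suffices in Theorem 4. This version runs in time $\mathrm{poly}(d/\delta)$ given a sampler for $\mathrm{Post}$. Indeed, to redraw the future of the path at position $u$, one draws $X_j\sim\mathrm{Post}(\cdot\mid u)$ and a Gaussian velocity, and continues the walk.

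**Scope.** The adversary knows $\mu$ and queries points far from its input. The classifier is a fixed function, so defenses that change their answers over time are not covered. Below the stated radii we make no comparison with the white-box adversary.

**Open questions.** We do not know whether the logarithms in Theorem 4 are necessary, or what the exact answer is for non-Gaussian data with $V\ll Cd$. We also do not know whether concentration of $\mu$ alone, without the dimension-free property, implies any polynomial query bound.

## 9. Conclusions and takeaways

For data with Poincaré constant $C$, at radii where this inequality forces adversarial examples, the worst-case cost of attacking a given point is $\widetilde\Theta(Cd/(\delta\epsilon^2))$, for $\epsilon$ up to a constant fraction of $\sqrt{Cd}$. A randomly thinned halfspace already attains this cost. More complicated decision boundaries, larger models and cryptographic keys gain at most logarithmic factors in this worst case.

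A fixed classifier can force $2^{\Omega(d)}$ queries in this setting only if its error on the attacked class is $2^{-\Omega(d)}$. A defense that aims for exponential security at ordinary error rates has to leave the setting, for example by keeping state or by exploiting the adversary's ignorance of the data distribution.

## A. Omitted proofs – The reduction

All time-dependent conditional laws are chosen jointly measurable in time. Such versions are obtained by disintegrating the product of Lebesgue measure with the given law. They are valid for almost every time, which suffices because ring times have densities.

**Lemma 1 (Cancellation).** *Let $s^1_t,s^2_t$ be jointly measurable Euclidean-valued statistics on $(\Omega,Q)$. Start with $\omega_0\sim Q$ and run independent Poisson clocks of rates $\Lambda_1,\Lambda_2$. When clock $i$ rings at time $t$, replace the state by a fresh sample from $Q$ conditioned on the current value of $s_t^i$. Call the resulting process $\omega_t$.*

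*Given the ring times, every state has law $Q$. Moreover, let $g_t:\Omega\to\mathbb R^d$ be jointly measurable, with $\mathbb E_Q[g_t\mid s^i_t]=0$ for almost every $t$ and $G=\int_0^L\|g_t\|_Q^2\,dt<\infty$. Then*
$$\Big\|\int_0^Lg_t(\omega_t)\,dt\Big\|\le2\sqrt{G/\Lambda_i}.$$

*Proof.* Each resampling preserves $Q$, which proves the first claim. For the second, let
$$S=\sum_{t:\ \text{clock } i\text{ rings}}g_t(\omega_{t-}).$$

The process $g_t(\omega_{t-})$ is predictable. The isometry for compensated Poisson integrals therefore gives
$$\Big\|S-\Lambda_i\int_0^Lg_t(\omega_t)\,dt\Big\|^2=\Lambda_iG.$$

Now condition on the ring times of both clocks, and let $t$ be a ring of clock $i$. Given $s^i_t(\omega_{t-})$, the state $\omega_{t-}$ is independent of all later states, and $g_t(\omega_{t-})$ has mean zero. Each term of $S$ is thus orthogonal to all later terms. Averaging over the ring times gives $\|S\|^2=\Lambda_iG$. The triangle inequality finishes the proof. ∎

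**Proof of Theorem 1.** Since $x\sim\widetilde\mu$, step 1 produces $\omega_0\sim Q$ with $X(\omega_0)=x$. A costly ring resamples from $Q$ given $\Gamma_t$. A free ring resamples from $Q$ given $(\Gamma_t,Y)$, because $P$ and $Q$ have the same conditional laws given $Y=y\in E$. So Lemma 1 applies, and $x'=Y(\omega_L)$ has law $\mu|_E$.

Put $F_t(u)=P(Y\in E\mid\Gamma_t=u)$. The law of $\Gamma_t$ under $Q$ has density $F_t/m$ with respect to its law under $P$. A costly ring therefore takes $\mathbb E_Q[1/F_t(\Gamma_t)]\le1/m$ queries in expectation. The same argument applies to step 1. The expected number of costly rings is $T$.

No resampling changes the current position, so $t\mapsto\Gamma_t(\omega_t)$ is continuous. Hence
$$x'-x=(\Gamma_0-X)(\omega_0)+(Y-\Gamma_L)(\omega_L)+\int_0^L\dot\Gamma_t(\omega_t)\,dt .$$
Write $\dot\Gamma_t=\bar v_t+(v_t-\bar v_t)+(\dot\Gamma_t-v_t)$. Bound the integral of the first part by Minkowski's inequality. Apply Lemma 1 to the second part with the costly clock, using $\|v_t-\bar v_t\|_Q\le\|v_t\|_Q$. Apply it to the third part with the free clock. This gives (1). ∎

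## B. Omitted proofs – Gaussians and spheres

**Proof of Theorem 2.** By restricting to the support we may assume that $\Sigma$ is invertible. Since $X$ and $Y$ are independent, $\widetilde\mu=\mu$. The two endpoint terms of (1) vanish. So does the last term, because $(\Gamma_t,Y)$ determines the path for $t<\pi/2$. Under $P$, the velocity $\dot\Gamma_t$ has law $\mu$ and is independent of $\Gamma_t$, and $Y=\Gamma_t\sin t+\dot\Gamma_t\cos t$. This justifies the description of the attack in Section 4.

*The mean velocity.* We follow Otto and Villani (2000). First let $\Sigma=I$. Then $F_t(u)=\mathbb P(u\sin t+Z\cos t\in E)$, and differentiating the Gaussian density gives
$$\bar v_t=\cot t\;\nabla\ln F_t(\Gamma_t).$$
With $e^{-s}=\sin t$, the law of $\Gamma_t$ under $Q$ is $\mu|_E$ evolved for time $s$ by the Ornstein–Uhlenbeck semigroup. Let $D(s)$ and $\mathcal I(s)$ be its relative entropy and relative Fisher information with respect to $\mu$.

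De Bruijn's identity says $D'=-\mathcal I$, and the Gaussian log-Sobolev inequality says $\mathcal I\ge2D$ (Bakry et al., 2014). Thus $\sqrt{\mathcal I}\le-(\sqrt{2D})'$ wherever $D>0$, and $\mathcal I=0$ elsewhere. Since $D\le\ell$,
$$\int_0^{\pi/2}\|\bar v_t\|_Q\,dt=\int_0^\infty\sqrt{\mathcal I(s)}\,ds\le\sqrt{2\ell}.$$
For general $\Sigma$, applying the map $\Sigma^{1/2}$ gives the bound $\sqrt{2C\ell}$.

*The fluctuation.* Talagrand's inequality states that $W_2(\rho,\gamma_1)^2\le2\,\mathrm{KL}(\rho\|\gamma_1)$ for every law $\rho$. After applying $\Sigma^{1/2}$, it gives $\|Y\|_Q\le\sqrt V+\sqrt{2C\ell}$. Under $Q$ the point $X$ is centered and independent of $Y$, so $\|\dot\Gamma_t\|_Q$ satisfies the same bound. The fourth term of (1) is therefore at most $\pi(\sqrt V+\sqrt{2C\ell})/\sqrt T$. This proves the displayed inequality.

Now take $T$ to be a large constant multiple of $1+V/\epsilon^2$, and stop after a large constant multiple of $(T+1)/\delta$ queries. Markov's inequality, applied to the squared distance and to the number of queries, gives success probability at least $0.995$.

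*The sphere.* Multiply the input $x$ by an independent radius so that the result $G$ has law $\mathcal N(0,I/d)$. Here $V=1$ and $C=1/d$. Attack the cone $\{g:g/|g|\in E\}$, which has measure $m$, and return the normalization $x'$ of the output $G'$. Then $|x'-x|\le2|G'-G|/|G|$. There is an absolute constant $c>0$ with $\mathbb P(|G|<c)\le0.005$ in every dimension. The Gaussian attack at radius $c\epsilon/2$ proves the claim. ∎

## C. Omitted proofs – The universal attack

We use the standard inequality
$$|\mathbb E_{W\sim\rho}W|^2\le2\,\mathrm{KL}(\rho\|\gamma_1),\tag{4}$$
which follows from the variational formula for relative entropy with linear test functions.

Under $P$, the sequence $U_0,X_0,U_1,X_1,\dots,U_J,X_J$ is a Markov chain in which every adjacent pair of an $X$ and a $U$ has the same joint law. It can therefore be generated backwards:
$$U_j\sim\mathcal N(X_j,\sigma^2I),\qquad X_{j-1}\sim\mathrm{Post}(\cdot\mid U_j).\tag{5}$$
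Starting (5) from $X_J\sim\mu|_E$ gives $Q$. Starting it from $X_J=y$ gives $P(\cdot\mid Y=y)$.

**Lemma 2 (Energy and entropy).** *Let $R$ be the law obtained by starting (5) from any distribution of $X_J$. For a collection $\xi$ of variables, let $D(\xi)$ be the relative entropy of its law under $R$ with respect to its law under $P$. Put $D_j=D(X_j)$ for $j<J$ and $D_J=D(U_J)$, and assume $D_J<\infty$. Then for $j<t<j+1$,*
$$\big\|\mathbb E_R[\dot\Gamma_t\mid\Gamma_t]\big\|_R^2\le\frac{\pi^2\sigma^2}2\,(D_{j+1}-D_j).$$

*Proof.* Put $W=2\dot\Gamma_t/(\pi\sigma)$. Under $P$, given $X_j$, the vectors $(U_j-X_j)/\sigma$ and $(U_{j+1}-X_j)/\sigma$ are independent standard Gaussians. By (2), the pair $\big((\Gamma_t-X_j)/\sigma,\,W\big)$ is a rotation of that pair. Hence, under $P$, the vector $W$ is standard Gaussian and independent of $(X_j,\Gamma_t)$.

Both $R$ and $P$ generate $(X_j,U_j)$ from $U_{j+1}$ by the same kernel. Together with data processing, this gives
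$$D_{j+1}\ge D(U_{j+1})=D(X_j,U_j,U_{j+1})=D(X_j,\Gamma_t,W).$$
By the chain rule and (4),
$$D(X_j,\Gamma_t,W)\ge D(X_j,\Gamma_t)+\tfrac12\big\|\mathbb E_R[W\mid X_j,\Gamma_t]\big\|_R^2\ge D_j+\tfrac12\big\|\mathbb E_R[W\mid\Gamma_t]\big\|_R^2 .$$
Rescaling $W$ proves the lemma. ∎

**Proof of Theorem 3.** We bound the terms of (1).

*Endpoints.* By (5), each of the two endpoint terms equals $\sigma\sqrt d$.

*The free clock.* Since $Q\le P/\delta$,
$$\int_0^J\|\dot\Gamma_t-v_t\|_Q^2\,dt\le\frac1\delta\int_0^J\|\dot\Gamma_t\|_P^2\,dt=\frac{J\pi^2\sigma^2d}{4\delta}.$$
With our choice of $\Lambda$, the last term of (1) is at most $\sigma\sqrt d$.

*The mean velocity.* Apply Lemma 2 with $R=Q$:
$$\int_0^J\|\bar v_t\|_Q\,dt\le\frac{\pi\sigma}{\sqrt2}\sum_{j=0}^{J-1}\sqrt{D_{j+1}-D_j}.\tag{6}$$
Here $D_J\le\ln(1/m)$ and $0\le D_0=\ln(1/m)-\kappa$. So $D_J-D_0\le\kappa\le\ell$. By Cauchy–Schwarz, (6) is at most $\pi\sqrt{\tau\kappa/2}$.

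*The costly clock.* Let $\nu=\mu|_E$. Apply Lemma 2 with $R=P(\cdot\mid Y=y)$, sum over $j$, and average over $y\sim\nu$. The sum telescopes, so
$$\int_0^J\|v_t\|_Q^2\,dt\le\frac{\pi^2\sigma^2}2\;\mathbb E_{y\sim\nu}\,\mathrm{KL}\big(\mathcal N(y,\sigma^2I)\,\big\|\,\mu*\gamma_\sigma\big).$$
The expectation equals
$$I(Y;Y+\sigma Z)+\mathrm{KL}(\nu*\gamma_\sigma\|\mu*\gamma_\sigma),\qquad Y\sim\nu,$$
where the first summand is mutual information. The second summand is at most $\ell$. The total variance of $\nu$ is at most $V/\delta$, so the capacity bound for the Gaussian channel bounds the first by $\frac d2\ln(1+V/(\delta d\sigma^2))$.

The expectation is thus at most $H$. In particular, the finiteness assumption of Lemma 2 holds for $\nu$-almost every $y$. The fourth term of (1) is at most
$$2\Big(\frac JT\cdot\frac{\pi^2\sigma^2H}2\Big)^{1/2}=\pi\sqrt{\frac{2\tau H}T}.$$
Adding the bounds gives (3). ∎

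**Proof of Corollary 1.** By stationarity, $\beta\le\min(m,1-m)$ and
$$\int_{E^c}F\,d\mu=\int_E(1-F)\,d\mu=\beta.$$
On $E$ use $F\ln(1/F)\le1-F$. Off $E$ use $F\ln(1/F)\le F\ln(1/\beta)+\beta$. This gives $m\kappa\le\beta(2+\ln(1/\beta))$.

Run Splice with $\delta=\beta$ and $T=H/\beta$, and weight its inputs by the measure $F\,d\mu=m\,d\widetilde\mu$. By Theorem 3, the weighted expected squared distance is $O(\sigma^2d+\tau\beta\ln(1/\beta))$, and the weighted expected number of queries is at most $T+1$.

By Markov's inequality, the runs that exceed the stated radius or $4(T+1)/\beta$ queries have total weight at most $\beta/2$. The inputs outside $E$ have weight $\beta$. The runs with all the required properties therefore have weight at least $\beta/2$. Since $F\le1$, their probability under $\mu$ is at least as large. ∎

## D. Omitted proofs – The main theorem

Contraction estimates of the following kind are due to Chen et al. (2022). We include a proof that does not require $\mu$ to have a density.

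**Lemma 3 (Contraction).** *Put $\lambda=C/(C+\sigma^2)$. If $\mu$ has Poincaré constant $C$, then $\chi^2(\widetilde\mu\|\mu)\le\lambda^J/\delta$. If $\mu$ has log-Sobolev constant $C$, then the numbers in (6) satisfy $D_j\le\lambda^{J-j}\ell$.*

*Proof.* Let $\phi_j$ and $g_j$ be the densities of the laws of $X_j$ and $U_j$ under $Q$ with respect to their laws under $P$. They are bounded by $1/\delta$, and
$$\phi_j(x)=\mathbb E\,g_{j+1}(x+\sigma Z),\qquad g_j(U_j)=\mathbb E_P[\phi_j(X_j)\mid U_j].$$
By the second identity, the variance and entropy of $g_j$ are at most those of $\phi_j$.

Fix $j<J$ and write $\phi=\phi_j$, $g=g_{j+1}$. The function $\phi$ is smooth, positive and Lipschitz, and $\nabla\phi(x)=\sigma^{-1}\mathbb E[Zg(x+\sigma Z)]$. Bessel's inequality and (4) give, respectively,
$$|\nabla\phi(x)|^2\le\frac{\operatorname{Var}_Zg(x+\sigma Z)}{\sigma^2},\qquad\frac{|\nabla\phi(x)|^2}{\phi(x)}\le\frac{2\operatorname{Ent}_Zg(x+\sigma Z)}{\sigma^2}.$$

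The Poincaré inequality and the law of total variance now yield
$$\operatorname{Var}\phi\le\frac C{\sigma^2}(\operatorname{Var}g-\operatorname{Var}\phi),$$
that is, $\operatorname{Var}\phi\le\lambda\operatorname{Var}g$. The log-Sobolev inequality and the same decomposition for entropy yield $\operatorname{Ent}\phi\le\lambda\operatorname{Ent}g$. Iterate, starting from $\operatorname{Var}g_J\le1/\delta$ and $\operatorname{Ent}g_J\le\ell$. ∎

**Proof of Theorem 4.** Choose
$$\sigma=\min\Big(\sqrt C,\frac{\epsilon}{180\sqrt d}\Big),\qquad b=\Big\lceil\frac{2C}{\sigma^2}\Big\rceil,\qquad J=b\,\big\lceil\ln(10^6/\delta)\big\rceil .$$
Since $\sigma^2\le C$, we have $\lambda^b\le e^{-1}$ and $b\sigma^2\le3C$. Hence $\tau=O(C\ell)$. By Lemma 3, the total variation distance between $\widetilde\mu$ and $\mu$ is at most $10^{-3}$. Since $V\le Cd$, we have $V/(\delta d\sigma^2)\le180^2N$, and so $H=O(d\ln N)$.

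We make each term of (3) at most $\epsilon/60$. For the first this holds by the choice of $\sigma$. For the third it holds with
$$T=\frac{7200\pi^2\tau H}{\epsilon^2}=O\Big(\frac{Cd}{\epsilon^2}\,\ell\ln N\Big).$$
The second is $O(\sqrt C\,\ell)$, which is at most $\epsilon/60$ when $K$ is large.

Under a log-Sobolev inequality, we replace the second term by a better bound on (6). Split the sum into blocks of $b$ consecutive terms, numbered $i=0,1,\dots$ from the end. By Lemma 3, the increments $D_{j+1}-D_j$ in block $i$ add up to at most $e^{-i}\ell$. Cauchy–Schwarz within each block bounds (6) by
$$\frac{\pi\sigma}{\sqrt2}\sum_{i\ge0}\sqrt{b\,e^{-i}\ell}=O(\sqrt{C\ell}).$$

In either case $\|x'-x\|\le\epsilon/20$ for $x\sim\widetilde\mu$. Stop the attack if it exceeds $400(T+1)/\delta=O(N\ell\ln N)$ queries. By Markov's inequality, the radius and the query budget are each exceeded with probability at most $1/400$. Replacing $\widetilde\mu$ by $\mu$ adds at most $10^{-3}$ to the failure probability, so the total is below $0.01$. None of the parameters depends on $E$. ∎

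**Proof of Corollary 2.** Put $s=r/(200n)$. Let $R_1,\dots,R_n$ be independent of each other and of $X$. Each equals $1$ with probability $1-s$ and is otherwise uniform on $[0,1]$. Let $U_i=X_iR_i$. We claim that $U$ has Poincaré constant $1+2A/s$.

For a smooth function $\psi$ of one variable,
$$\operatorname{Var}\psi(R_i)\le\mathbb E(\psi(R_i)-\psi(1))^2\le s\int_0^1\psi'^2\le\mathbb E\,\psi'(R_i)^2.$$
By tensorization of variance, $\mathbb E\operatorname{Var}(\phi(U)\mid X)\le\mathbb E|\nabla\phi(U)|^2$.

Next let $\bar\phi(X)=\mathbb E[\phi(U)\mid X]$ and $p=\mathbb P(X_i=1\mid X_{-i})$. Cauchy–Schwarz gives
$$\operatorname{Var}(\bar\phi\mid X_{-i})\le2p(1-p)\,\mathbb E\Big[\int_{-1}^1\partial_i\phi(u,U_{-i})^2\,du\;\Big|\;X_{-i}\Big].$$
Given $(X_{-i},R_{-i})$, the law of $U_i$ dominates $sp(1-p)$ times Lebesgue measure on $[-1,1]$. So the right side is at most $(2/s)\,\mathbb E[\partial_i\phi(U)^2\mid X_{-i}]$. The hypothesis on $\mu$ and the law of total variance prove the claim.

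Apply Theorem 4 to the law of $U$ and the set $\{u:\operatorname{sign}(u)\in E\}$, with $C=O(An/r)$ and $\epsilon^2=r/2$. The condition on $\epsilon$ follows from $r\ge K\sqrt{An}\,\ell$, and $N=O(An^2/(\delta r^2))$. The adversary forms $U$ from its input, obtains $U'$, and returns $\operatorname{sign}(U')$.

The number of flipped bits is at most $\#\{i:R_i\ne1\}+|U'-U|^2$. The first summand has mean $r/200$, so it exceeds $r/2$ with probability at most $0.01$. The second is at most $r/2$ whenever the Euclidean attack succeeds. ∎

## E. Omitted proofs – The lower bound

**Proof of Theorem 5.** Translate $\mu$ to have mean zero. Partition $\mathbb R^d$ into congruent cubes of diameter at most $\epsilon$, and let $c(x)$ be the center of the cube containing $x$. The grid will be taken sufficiently fine. Since $\mu$ is non-atomic, the largest mass of a cube tends to zero with the mesh.

Draw $\theta\sim\mathcal N(0,I)$, and independently *mark* each cube with probability $p=200\delta$. Define
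$$S_\theta=\{x:\langle\theta,c(x)\rangle\ge2\sqrt V\},\qquad E=\{x\in S_\theta:\text{the cube of }x\text{ is marked}\}.$$

*The measure of $E$.* For independent $X,X'\sim\mu$, the Poincaré inequality gives
$$\mathbb E(|X|-\sqrt V)^2\le2\operatorname{Var}|X|\le2C,\qquad\mathbb E\langle X,X'\rangle^2=\operatorname{tr}\Sigma^2\le CV.$$
Recall that $C\le V/K$. On a fine grid, therefore, $|c(X)|\in[0.9\sqrt V,1.1\sqrt V]$ with probability $1-O(1/K)$. Also, the expected absolute cosine of the angle between $c(X)$ and $c(X')$ is $O(K^{-1/2})$.

A standard normal variable exceeds $2/0.9$ with probability more than $0.013$. So $\mathbb E_\theta\,\mu(S_\theta)\ge0.012$ for large $K$. By Gebelein's inequality, the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of those variables. Apply this to the indicators of $x\in S_\theta$ and $x'\in S_\theta$, and integrate over $x,x'$. We obtain $\operatorname{Var}_\theta\mu(S_\theta)=O(K^{-1/2})$. Hence $\mu(S_\theta)\ge0.01$ with probability at least $0.995$.

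Given such a $\theta$, the mean of $\mu(E)$ lies in $[2\delta,200\delta]$, and its variance is at most the largest mass of a cube. On a fine grid, the event
$$\mathcal G=\{\delta\le\mu(E)\le201\delta\}$$
thus has probability at least $0.99$. We first analyze the adversary without conditioning on $\mathcal G$.

*Information per query.* Membership in $E$ is constant on cubes, so we may assume that no cube is queried twice. Reveal the mark of each queried cube along with the answer. This mark is independent of $\theta$ and of the past. An unmarked cube always gives the answer "no", and a marked cube gives at most one bit. Let $\mathcal T$ consist of the input, the adversary's coins, and all revealed marks and answers. By the chain rule,
$$I(\theta;\mathcal T)\le pq\ln2.$$

*Information needed.* We may assume that the output always satisfies $|x'-x|\le\epsilon$. Then $\Delta=c(x')-c(x)$ is a function of $\mathcal T$ with $|\Delta|\le2\epsilon$. Success implies
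$$\langle\theta,c(x)\rangle\ge1.5\sqrt V\qquad\text{or}\qquad\langle\theta,\Delta\rangle\ge0.5\sqrt V.$$
A standard normal variable exceeds $1.5/1.1$ with probability less than $0.087$. The first event therefore has probability at most $0.087+O(1/K)\le0.09$.

If $\theta$ were independent of $\mathcal T$, the second event would have probability at most $\exp(-V/(32\epsilon^2))$. Data processing for relative entropy, applied to the indicator of this event, bounds its true probability by
$$\frac{I(\theta;\mathcal T)+\ln2}{V/(32\epsilon^2)}\le\frac{32\epsilon^2(pq+1)}V\le\frac{32\cdot201}K\le0.01 .$$

The adversary thus succeeds with probability at most $0.1$. Conditioning the law of $E$ on $\mathcal G$ raises this to at most $0.1/0.99<1/9$. ∎
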